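# Sharp Bias Thresholds for Gaussian Process Learning with Truncated Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping conjugate gradients (CG) early biases the Gaussian process log marginal likelihood. We ask what this bias does to the learned noise and outputscale. For the noise, the accepted picture is reversed: for every kernel matrix, the expected CG gradient points towards overfitting, while that of random Fourier features points towards underfitting. The size of the CG effect is governed by one number $\beta$, essentially the bias of the data-fit term divided by the effective dimension. Under mild spectral conditions, CG learning is consistent if and only if $\beta\to0$. For rapidly decaying spectra we obtain the exact response. The outputscale is inflated by the factor $2/(1+\sqrt{1-4\beta})$ while $\beta<1/4$. Beyond $1/4$ this solution disappears, and the learned noise is exactly zero.

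## 1 Introduction

Gaussian processes (GP) are usually trained at scale through an approximation of the marginal likelihood. Common choices are inducing points (Titsias, 2009), random Fourier features (RFF; Rahimi & Recht, 2008) and truncated conjugate gradients (CG; Gardner et al., 2018). The approximation matters mainly through the hyperparameters that it selects. For inducing points, this effect was examined by Bauer et al. (2016).

Potapczynski et al. (2021) proved that CG underestimates the data-fit term and overestimates the log determinant, and that RFF errs in the opposite directions. From these signs and a lengthscale experiment, they concluded that CG underfits and RFF overfits. They noted that nonconvexity prevented a direct proof about the hyperparameters themselves.

We ask how large the CG bias can be before learning fails, and what is learned on the way to failure. We answer this for the two hyperparameters that nearly all GP models share, the noise variance and the outputscale. The data-fit term has size $N$, so a bias of $o(N)$ might seem harmless. The correct scale is instead the effective dimension, which can be polylogarithmic in $N$.

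Our contributions are:

- an exact sign theorem showing that CG favors too little noise and RFF too much (§3);
- a necessary and sufficient condition for CG learning to be consistent, and a finite-sample failure criterion for all kernel matrices (§4.1–4.2);
- the limiting CG objective for rapidly decaying spectra, with a transition at $\beta=1/4$ (§4.3).

## 2 Background

Let $K$ be an $N\times N$ positive semidefinite kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. In units where the true noise variance is one, the data are
$$y\sim\mathcal N(0,K+I).$$
We fit the covariance $s(K+\tau I)$. Here $s>0$ is the outputscale, $\tau\ge0$ is the noise-to-signal ratio, and $\sigma^2=s\tau$ is the noise variance. The truth is $s=\tau=1$.

### 2.1 Conjugate Gradients

Run $J\ge1$ steps of CG from zero, in exact arithmetic and without preconditioning. We assume that $K$ has more than $J$ distinct eigenvalues, since otherwise CG is exact. Let $z_1,\dots,z_n$ be independent Gaussian probe vectors, rescaled to length $\sqrt N$. Write $T_x$ for the $J\times J$ Lanczos matrix of $K$ started at $x$. CG and stochastic Lanczos quadrature (Ubaru et al., 2017) compute
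$$u(\tau)=\|y\|^2e_1^\top(T_y+\tau I)^{-1}e_1,\qquad v(\tau)=\frac1n\sum_{i=1}^ne_1^\top\log(T_{z_i}+\tau I)e_1 .$$
Up to a constant, the truncated negative log likelihood is
$$\mathcal L_J(s,\tau)=\tfrac12\big(u(\tau)/s+N\log s+Nv(\tau)\big).$$
Its gradient in $(s,\sigma^2)$ equals the usual stochastic gradient with truncated solves (Potapczynski et al., 2021, Eq. 3). The optimal outputscale is $s=u(\tau)/N$, which leaves the profile objective
$$\Phi(\tau)=\log u(\tau)+v(\tau).$$
Almost surely, $\Phi$ is smooth on $[0,\infty)$.

### 2.2 Random Fourier Features

RFF replaces $K$ by a random positive semidefinite matrix $\widetilde K$, independent of $y$, with $\mathbb E\widetilde K=K$. We use no other property of the features. Write $\widetilde{\mathcal L}(s,\tau)$ for the negative log likelihood of the covariance $s(\widetilde K+\tau I)$.

### 2.3 Effective Dimension and the Bias Ratio

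Let $\chi(\lambda)=\lambda/(1+\lambda)$. The *effective dimension* is $d=\sum_i\chi(\lambda_i)$, and we put $\bar d=d/N$. Define the *bias ratio*
$$\beta=\frac Nd\cdot\frac{y^\top(K+I)^{-1}y-u(1)}{u(1)} .$$
This random variable involves only the CG error at the true hyperparameters. When $\beta$ is bounded and $d\ll N$, we have $u(1)\approx N$, so $\beta$ is the data-fit bias divided by $d$.

## 3 The Learned Noise Level is Biased

Both results in this section hold at every sample size.

### 3.1 CG Favors Too Little Noise

**Theorem 1.** *For every $K$, $J$, $n$ and every $\tau\ge1$,*
$$\mathbb E\,\Phi'(\tau)>0\qquad\text{and}\qquad\mathbb E\,\partial_\tau\mathcal L_J(1,\tau)>0 .$$
*Without truncation, both expectations vanish at $\tau=1$.*

*Proof sketch.* The whitened data $(K+I)^{-1/2}y$ have the same directional law as a probe. Under this coupling, the log determinant uses the Gauss rule of a spectral measure, and the data fit uses the Gauss–Radau rule of the same measure. We prove a deterministic inequality between the two rules. The full proof is in Appendix B.

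Every stationary point of the expected objective therefore has too small a noise-to-signal ratio, whether the outputscale is known or fitted. A smaller $\tau$ brings the posterior mean closer to the noisy observations, so in this parameter CG overfits.

### 3.2 RFF Favors Too Much Noise

**Theorem 2.** *Unless $\widetilde K=K$ almost surely, $\mathbb E\,\partial_\tau\widetilde{\mathcal L}(1,\tau)<0$ for all $0<\tau\le1$.*

*Proof sketch.* The trace of the inverse is convex, so its gradient is monotone. See Appendix B.

These statements are compatible with the inequalities of Potapczynski et al. (2021), and with their experiment, in which the noise is held fixed. They show that the signs of the two biases do not determine how the hyperparameters move.

## 4 Sharp Thresholds for the CG Bias

We now pass from expected gradients to the objective of a single dataset, with $s$ and $\sigma^2$ learned jointly.

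### 4.1 A Large Bias Ratio Removes the Noise

**Theorem 3.** *For all $\delta,m_0>0$ there is $M=M(\delta,m_0)$ such that, for every $N,J,n$ and every $K$ with $\operatorname{tr}K\le m_0N$,*
$$\mathbb P\big(\beta\ge M\text{ and }\Phi'(\tau)\le0\text{ for some }\tau\ge0\big)\le\delta .$$

When $\Phi'$ is positive everywhere, $\mathcal L_J$ has no stationary point with $\sigma^2>0$, and its only local minimizer has $\sigma^2=0$. The threshold $M$ depends on neither the condition number nor the eigenvalue decay.

*Proof sketch.* Near the truth, the data-fit bias pushes $\tau$ down with strength at least of order $\beta\bar d$. The log determinant bias pushes back with strength at most of order $\sqrt\beta\,\bar d$. A dimension-free small-ball inequality transfers this comparison from the coupled probe to independent probes. See Appendix C.

### 4.2 Consistency Requires Exactly a Vanishing Bias Ratio

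Let $N\to\infty$, with $K$ and $J$ depending on $N$.

**Assumption 1.** The number of probes is fixed, $\operatorname{tr}K=O(N)$, $d\to\infty$ and $d/N\to0$.

Put $\gamma=d^{-1}\sum_i\chi(\lambda_i)^2$. Roughly, this is the share of $d$ that comes from eigenvalues above the noise level.

**Theorem 4.** *Suppose Assumption 1 holds and $\liminf\gamma>0$. The following are equivalent.*

1. *$\beta\to0$ in probability.*
2. *For every $\eta>0$, with probability tending to one, $\mathcal L_J$ has a local minimizer within $\eta$ of $(1,1)$.*
3. *For every $\eta>0$, with probability tending to one, $\Phi$ has a stationary point within $\eta$ of $1$.*

*Proof sketch.* The exact objective has curvature of order $\bar d$. Log-convexity of the quadrature error shows that a bias of $o(\bar d)$ at the truth stays $o(\bar d)$ nearby. Conversely, the inequality behind Theorem 1 forces a slope of order $\beta\bar d$ with probability bounded away from zero. See Appendix D.

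The hypotheses hold for every spectrum with $\lambda_i\asymp Ni^{-\alpha}$, $\alpha>1$. In that case the tolerable bias is $o(N^{1/\alpha})$.

### 4.3 The Threshold is One Quarter for Rapidly Decaying Spectra

**Theorem 5.** *Suppose Assumption 1 holds and $\gamma\to1$. For every $M$ and every compact interval $\mathcal I\subset(0,\infty)$,*
$$\mathbb 1_{\beta\le M}\ \sup_{\tau\in\mathcal I}\left|\frac{\Phi'(\tau)}{\bar d}-\frac{\tau^2-\tau+\beta}{\tau^2}\right|\to0\quad\text{in probability.}\tag{1}$$
*Moreover, for every $\eta\in(0,1/4)$, the following hold with probability tending to one.*

*(a) If $\beta\le\frac14-\eta$, then $\mathcal L_J$ has a local minimizer with*
$$\left|\hat s-\frac{2}{1+\sqrt{1-4\beta}}\right|\le\eta,\qquad|\hat\sigma^2-1|\le\eta .$$

*(b) If $\beta\ge\frac14+\eta$, then $\Phi'>0$ on $[0,\infty)$, so the only local minimizer has $\hat\sigma^2=0$.*

*(c) If $\beta\ge\eta$, then the global minimizer has $\hat\sigma^2=0$.*

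*Proof sketch.* A test polynomial shows that a non-negligible bias forces all but one of the Ritz values far above the noise level. The remaining Ritz value adds $-\beta/\tau$ to the exact limiting objective $\tau-\log\tau$. See Appendix D.

As the bias grows, the outputscale at the useful local minimum rises to twice its true value. At $\beta=1/4$ this minimum merges with a local maximum of $\Phi$ and vanishes.

The periodic RBF kernel on a regular grid in the $p$-dimensional torus satisfies the hypotheses. Its eigenvalues are of order $Ne^{-a|k|^2}$, indexed by frequencies $k\in\mathbb Z^p$. Counting lattice points gives $d\asymp(\log N)^{p/2}$ and $(1-\gamma)d=O((\log N)^{(p-1)/2})$. The critical *relative* error in the data fit is thus of order $(\log N)^{p/2}/N$.

**Toy problem.** Take $J=2$ and fix $c>0$. Let $K$ have the eigenvalues $\Lambda-c$ and $\Lambda+c$, each $k$ times, and zero otherwise. Let $k,\Lambda\to\infty$ with $k\Lambda=O(N)$, so that $d\sim2k$ and $\gamma\to1$.

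By (S1) below, the relative bias is $\Delta=(\sum_i\ell_i(-1)^2/\mu_i)^{-1}$. Here $\ell_i$ are the Lagrange polynomials of the three eigenvalues, and $\mu_i$ are their weights in the whitened data. For the two nonzero eigenvalues, $|\ell_i(-1)|\to1/(2c)$ and $\mu_i\sim k/N$. The third term stays bounded. Hence $\beta\to c^2$ in probability, and every value of $\beta$ occurs. The noise is lost once $c>1/2$, although the relative CG error tends to zero.

### 4.4 Analysis of the Thresholds

The closest earlier results control the objective. Artemev et al. (2021) and Burt et al. (2021) design stopping rules that bound its error, and Wenger et al. (2022) bound the errors of the likelihood and its gradient. Artemev et al. also warn that residual-based stopping can bias parameter selection. Maddox et al. (2021) and Lin et al. (2024) document unstable training under loose tolerances or early stopping. Stein et al. (2013) treat probe noise with exact solves, and Stankewitz & Szabó (2024) treat CG posteriors with given hyperparameters. We know of no earlier sign theorem for the CG-learned noise, and no necessary and sufficient condition of the kind in Theorem 4.

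Our quadrature tools are classical (Golub & Meurant, 2009), and the test polynomials follow the Chebyshev–Markov–Stieltjes method. The small-ball step adapts an argument from reliability theory (Birnbaum et al., 1966).

## 5 Conclusion

For learning the noise and outputscale, the CG bias should be measured against the effective dimension. A vanishing ratio is harmless, a constant ratio distorts the solution, and a large ratio removes the noise. This strengthens the case for unbiased solvers (Filippone & Engler, 2015; Potapczynski et al., 2021), even when the relative CG error looks negligible.

The analysis assumes a well-specified model, a known kernel shape, rotation-invariant probes and an iteration count fixed in advance. Preconditioning and learned lengthscales are not covered.

## References

Artemev, A., Burt, D. R., and van der Wilk, M. Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. *ICML*, 2021.

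Bauer, M., van der Wilk, M., and Rasmussen, C. E. Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*, 2016.

Birnbaum, Z. W., Esary, J. D., and Marshall, A. W. A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.*, 37, 1966.

Burt, D. R., Artemev, A., and van der Wilk, M. Barely biased learning for Gaussian process regression. arXiv:2109.09417, 2021.

Filippone, M. and Engler, R. Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE). *ICML*, 2015.

Gardner, J., Pleiss, G., Weinberger, K. Q., Bindel, D., and Wilson, A. G. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.

Golub, G. H. and Meurant, G. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2009.

Lin, J. A., Padhy, S., Mlodozeniec, B., Antorán, J., and Hernández-Lobato, J. M. Improving linear system solvers for hyperparameter optimisation in iterative Gaussian processes. arXiv:2405.18457, 2024.

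Maddox, W. J., Kapoor, S., and Wilson, A. G. When are iterative Gaussian processes reliably accurate? arXiv:2112.15246, 2021.

Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., and Cunningham, J. P. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2008.

Stankewitz, B. and Szabó, B. Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression. Preprint, 2024.

Stein, M. L., Chen, J., and Anitescu, M. Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.*, 7, 2013.

Titsias, M. K. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

Ubaru, S., Chen, J., and Saad, Y. Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

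Wenger, J., Pleiss, G., Hennig, P., Cunningham, J. P., and Gardner, J. R. Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*, 2022.

## Appendix A. Quadrature Representation

**Spectral measures.** Work in an eigenbasis of $K$, and let $\mu_x=\|x\|^{-2}\sum_ix_i^2\delta_{\lambda_i}$. Put
$$w=(K+I)^{-1/2}y\sim\mathcal N(0,I),\qquad\mu=\mu_w,\qquad d\nu=(1+\lambda)\,d\mu,\qquad\bar\mu=\tfrac1n\textstyle\sum_i\mu_{z_i}.$$
The measures $\mu,\mu_{z_1},\dots,\mu_{z_n}$ are i.i.d. and independent of $\|w\|$. Almost surely each has more than $J$ support points.

**Gauss rules.** We use the following standard facts (Golub & Meurant, 2009). Let $\omega$ be a finitely supported measure on $[0,\infty)$ with more than $J$ support points. Its $J$-point Gauss rule $G_\omega$ has positive nodes and weights, and is exact up to degree $2J-1$. The Lanczos estimate is $e_1^\top f(T_x)e_1=G_{\mu_x}[f]$.

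Write $g_\omega(\tau)=G_\omega[1/(\lambda+\tau)]$, and let $P$ be the monic polynomial vanishing at the nodes. For $\tau>0$,
$$\mathcal E_\omega(\tau):=\int\frac{d\omega}{\lambda+\tau}-g_\omega(\tau)=\frac1{P(-\tau)^2}\int\frac{P^2\,d\omega}{\lambda+\tau}=\min_{\substack{\deg p\le J\\p(-\tau)=1}}\int\frac{p^2\,d\omega}{\lambda+\tau}.\tag{S1}$$
Thus $\mathcal E_\omega$ is positive and log-convex. Also, $(\theta+\tau)^2\mathcal E_\omega(\tau)$ decreases in $\tau$, where $\theta$ is the smallest node. Since $2q-(\lambda+\tau)q^2\le1/(\lambda+\tau)$, exactness gives
$$g_\omega(\tau)\ge\int\big(2q-(\lambda+\tau)q^2\big)\,d\omega\qquad(\deg q<J).\tag{S2}$$

**The two biases.** Define
$$U=\frac u{\|w\|^2}=g_\nu,\qquad U_*(\tau)=\int\frac{d\nu}{\lambda+\tau},\qquad b=U_*-U=\mathcal E_\nu,\qquad e=\frac1n\sum_i\mathcal E_{\mu_{z_i}}.$$
Let $\bar G$ be the average of the probes' Gauss rules, so that $v=\bar G[\log(\lambda+\tau)]$. Put $\Delta=b(1)$. Since $U_*(1)=1$,
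$$U(1)=1-\Delta,\qquad\beta\bar d=\Delta/(1-\Delta).$$
In particular, $\beta$ is a function of $\mu$.

**The Gauss–Radau rule.** Let $\theta_1<\dots<\theta_J$ be the nodes of $G_\nu$, and write its weights as $(1+\theta_j)a_j$. Then $\sum_ja_j=U(1)=1-\Delta$. Applying $G_\nu$ to $(p-p(-1))/(1+\lambda)$ gives
$$\int p\,d\mu=\Delta\,p(-1)+\sum_ja_jp(\theta_j)\qquad(\deg p\le2J).\tag{S3}$$
Hence $\rho(\lambda)=\prod_j(\theta_j-\lambda)/(\theta_j+1)$ satisfies $\int\rho\,d\mu=\int\rho^2d\mu=\Delta$.

## Appendix B. Proofs of the Sign Theorems

### B.1 Proof of Theorem 1

**Lemma 1.** *For $\tau\ge1$,*
$$g_\mu(\tau)+\frac{U'(\tau)}{U(\tau)}\ge\frac{\Delta}{(\theta_1+\tau)\,\rho(-\tau)}>0 .$$

*Proof.* Define a polynomial $q$ of degree $J-1$ by $(\lambda+\tau)q(\lambda)=1-\rho(\lambda)/\rho(-\tau)$. Then
$$q(\theta_j)=\frac1{\theta_j+\tau},\qquad(\tau-1)q(-1)=1-\frac1{\rho(-\tau)}.$$
Because $\rho(-\tau)\ge(\theta_1+\tau)/(\theta_1+1)$, we get $q(-1)\ge1/(\theta_1+\tau)$. At $\tau=1$ this follows by continuity.

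Put $A=\sum_ja_j/(\theta_j+\tau)$, and note that $A\le(1-\Delta)/(\theta_1+\tau)$. By (S2) and (S3),
$$g_\mu(\tau)\ge A+\Delta\,q(-1)\Big(1+\frac1{\rho(-\tau)}\Big)\ge\frac A{1-\Delta}+\frac\Delta{(\theta_1+\tau)\rho(-\tau)}.$$
For $\tau\ge1$, the function $(1+\theta)/(\theta+\tau)$ is nondecreasing in $\theta$, while $1/(\theta+\tau)$ decreases. Chebyshev's sum inequality gives
$$-U'(\tau)=\sum_ja_j\,\frac{1+\theta_j}{\theta_j+\tau}\cdot\frac1{\theta_j+\tau}\le\frac{U(\tau)A}{1-\Delta}.$$
The last two displays prove the claim. ∎

The probes' measures have the law of $\mu$, so $\mathbb E\Phi'=\mathbb E[g_\mu+U'/U]>0$. Both terms are bounded by $1/\tau$ in absolute value.

For $\tau\ge1$ we have $0<U<1$ and $U'<0$, so $U'\ge U'/U$. Independence of $\|w\|$ and $\mu$ then gives
$$2\,\mathbb E\,\partial_\tau\mathcal L_J(1,\tau)=N\,\mathbb E[g_\mu+U']>0.$$
Without truncation, $U_*(1)=1$ and $-U_*'(1)=\int(1+\lambda)^{-1}d\mu$, so both expectations vanish at $\tau=1$. ∎

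### B.2 Proof of Theorem 2

Let $f(x)=(x+\tau)^{-2}$. Average over $y$, and then use $\tau\le1$ and $\mathbb E\widetilde K=K$:
$$2\,\mathbb E\,\partial_\tau\widetilde{\mathcal L}(1,\tau)=\mathbb E\operatorname{tr}\big[f(\widetilde K)(\widetilde K-K+(\tau-1)I)\big]\le\mathbb E\operatorname{tr}\big[(f(\widetilde K)-f(K))(\widetilde K-K)\big].$$
In terms of the eigenpairs $(\tilde\lambda_i,\tilde x_i)$ and $(\lambda_j,x_j)$, the last trace is
$$\sum_{i,j}\big(f(\tilde\lambda_i)-f(\lambda_j)\big)(\tilde\lambda_i-\lambda_j)(\tilde x_i^\top x_j)^2 .$$
As $f$ is strictly decreasing, this is negative unless $\widetilde K=K$. ∎

## Appendix C. Proof of the Finite-Sample Threshold

### C.1 Deterministic Estimates

Define $r$ and $r_*$ by $-U'/U=1/(\tau+r)$ and $-U_*'/U_*=1/(\tau+r_*)$. Put
$$D=\int\chi\,d\mu,\qquad H=\sum_ja_j\chi(\theta_j),\qquad S=\sum_{j\ge2}1/\theta_j .$$

**Lemma 2.**

*(a) $r(\tau)\ge\theta_1\ge\beta\bar d$ for $\tau\ge0$, and $r(\tau)\ge r_*(\tau)$ for $\tau>0$.*

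*(b) $H\le2(D+\Delta)$.*

*(c) $\mathcal E_\mu(1)\le\int\rho^2(1+\lambda)^{-1}d\mu\le\Delta$, and $\mathcal E_\mu(1)\le D+2\sqrt{D\beta\bar d}$.*

*(d) If $J\ge2$, then $\Delta\le\int\lambda^2e^{-S\lambda}d\mu$.*

*Proof.* (a) The bound $-U'/U\le1/(\theta_1+\tau)$ gives $r\ge\theta_1$. Let $\ell=\prod_{j\ge2}(\theta_j-\lambda)/(\theta_j-\theta_1)$, so that $\ell(-1)\ge1$. By (S3),
$$0\le\int\lambda\ell^2d\mu=a_1\theta_1-\Delta\ell(-1)^2\le(1-\Delta)\theta_1-\Delta .$$
Hence $\theta_1\ge\beta\bar d$. By (S1), $-b'/b\ge2/(\theta_1+\tau)\ge-U'/U$. So $U_*/U=1+b/U$ is nonincreasing, which means $r\ge r_*$.

(b) Let $q_1=(1-\rho)/(1+\lambda)$, a polynomial of degree $J-1$. Applying (S3) to $\lambda(1+\lambda)q_1^2$ gives
$$H=\int\chi(1-\rho)^2d\mu\le2D+2\Delta.$$

(c) The first claim is (S1) with $p=\rho$. For the second, write $U_1=1-\Delta$. By (S3) and (a),
$$\int(1+\lambda)q_1\,d\mu=U_1,\qquad\int(1+\lambda)q_1^2\,d\mu\le\frac{U_1}{1+\theta_1}\le U_1^2.$$
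Since $\int(\Delta-\rho)^2d\mu=\Delta U_1$ and $\chi^2\le\chi$, Cauchy–Schwarz gives
$$\int\lambda q_1\,d\mu=U_1D+\int\chi(\Delta-\rho)\,d\mu\le U_1D+\sqrt{D\Delta U_1}.$$
Taking $q=q_1/U_1$ in (S2) yields $g_\mu(1)\ge1-2D-2\sqrt{D\Delta/U_1}$. Finally, $\mathcal E_\mu(1)=1-D-g_\mu(1)$.

(d) Apply (S3) to
$$p(\lambda)=\lambda(\lambda-\theta_1)(1-\lambda/\theta_2)\prod_{j\ge3}(1-\lambda/\theta_j)^2 .$$
It has degree $2J-1$, vanishes at every node, and has $p(-1)\ge1$. Thus $\Delta\le\int p\,d\mu$. On $[0,\infty)$, it is positive only on $(\theta_1,\theta_2)$, where it is at most $\lambda^2e^{-S\lambda}$. ∎

### C.2 Transfer to Independent Probes

**Lemma 3.** *If $\operatorname{tr}K\le m_0N$, there is $C=C(\delta,m_0)$ such that, with probability at least $1-\delta$,*
$$\tau^2e(\tau)\le C\,\mathcal E_\mu(1)\qquad\text{for all }\tau\ge1 .$$

*Proof.* Let $Z(w)=\|w\|\,\mathcal E_\mu(1)^{1/2}$. By (S1), $Z^2$ is a minimum of nonnegative combinations of the $w_i^2$. Hence $Z$ is homogeneous of degree one and nondecreasing in each $|w_i|$.

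Log-concavity of the Gaussian tail gives $\mathbb P(|w_i|>kt)\le\mathbb P(|w_i|>t)^k$ for integers $k\ge1$. So the coordinatewise minimum of $k$ independent copies of $(|w_i|)_i$ stochastically dominates $(|w_i|/k)_i$. Monotonicity of $Z$ then gives
$$\mathbb P(Z>kt)\le\mathbb P(Z>t)^k .$$
If $\mathbb P(Z\le t)\ge\delta/3$, summing this tail bound gives $\mathbb EZ^4\le C_\delta t^4$. Consequently $Z^4\ge\mathbb EZ^4/(2C_\delta)$ with probability at least $1-\delta/3$.

Put $\epsilon=(\mathbb E\,\mathcal E_\mu(1)^2)^{1/2}$. Then $\mathbb EZ^4\ge N^2\epsilon^2$, and $\|w\|^2\le3N/\delta$ with probability at least $1-\delta/3$. On these two events, $\epsilon\le C\mathcal E_\mu(1)$.

For a probe $z$, the smallest Gauss node is at most $m_z=\int\lambda\,d\mu_z$. By (S1), for $\tau\ge1$,
$$\tau^2\mathcal E_{\mu_z}(\tau)\le(1+m_z)^2\mathcal E_{\mu_z}(1).$$
Each coordinate of $z$ has eighth moment at most $105$, so $\|m_z\|_{L^4}\le4m_0$. The right side therefore has mean at most $(1+4m_0)^2\epsilon$. Markov's inequality for its average over the probes completes the proof. ∎

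### C.3 Proof of Theorem 3

Constants $C$ depend only on $\delta$ and $m_0$. With probability at least $1-\delta$, the conclusion of Lemma 3 holds together with the following bounds.

- We have $\|y\|^2\le CN$ and $D\le C\bar d$, by Markov's inequality.
- For all $k$, $\sum_{i\le k}|w_i|\ge k/C$. This holds because the running means of an infinite half-normal sequence have a positive infimum almost surely.
- For all $k$, the first $k$ coordinates carry $\bar\mu$-mass at most $Ck/N$. This is the maximal inequality for running means of nonnegative exchangeable variables, which form a reverse martingale.

Summation by parts turns the last two bounds into
$$\sum_i|w_i|f(\lambda_i)\ge\frac1C\sum_if(\lambda_i),\qquad\int f\,d\bar\mu\le\frac CN\sum_if(\lambda_i)\tag{S4}$$
for every nonnegative nondecreasing $f$. Put $h(\tau)=N^{-1}\sum_i\tau\lambda_i/(\lambda_i+\tau)$. This function increases, and $h(1)=\bar d$.

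**The probes.** Define $R$ by $v'=1/(\tau+R)$, so that $\Phi'>0$ exactly when $r>R$. Cauchy–Schwarz under $\bar G$ shows that $R$ is nondecreasing. Jensen's inequality gives $R\le\int\lambda\,d\bar\mu\le C$. Moreover,
$$\frac R{\tau+R}=1-\tau v'=\int\frac{\lambda\,d\bar\mu}{\lambda+\tau}+\tau e(\tau).\tag{S5}$$
By (S4), Lemma 3 and Lemma 2(c),
$$R(\tau)\le C\big(h(\tau)+\sqrt\beta\,\bar d\big)\qquad(\tau\ge1).\tag{S6}$$

**The data.** With $t_i=\tau/(\lambda_i+\tau)\le1$, Cauchy–Schwarz gives
$$r_*(\tau)=\frac{\sum_iw_i^2\lambda_i(1+\lambda_i)t_i^2}{\sum_iw_i^2(1+\lambda_i)t_i^2}\ge\frac{(\sum_i|w_i|\lambda_it_i)^2}{d\,\|y\|^2}.$$
By (S4) and Lemma 2(a),
$$r(\tau)\ge\max\big\{\beta\bar d,\ h(\tau)^2/(C\bar d)\big\}.\tag{S7}$$

**Comparison.** The geometric mean of the two bounds in (S7) is $h(\tau)\sqrt{\beta/C}$. Hence (S6) gives $R/r\le C/\sqrt\beta$ for $\tau\ge1$. For $0\le\tau\le1$, we have $R(\tau)\le R(1)\le C(1+\sqrt\beta)\bar d$ and $r(\tau)\ge\beta\bar d$. Thus $r>R$ everywhere once $\beta$ exceeds a constant. ∎

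## Appendix D. Proofs of the Asymptotic Thresholds

Assumption 1 is in force, and $\mathcal I\subset(0,\infty)$ is any compact interval. An $O_P$ or $o_P$ statement "on an event" refers to the quantity multiplied by the indicator of that event.

### D.1 Local Estimates

Put $\kappa=1-1/\tau$, so that $\lambda+\tau=\tau(1+\lambda)(1-\kappa\chi)$. Let $\Phi_*$ be the profile objective with exact solves and the same probes. Up to terms that do not depend on $\tau$,
$$\begin{aligned}\Phi&=\log\sum_j\frac{a_j}{1-\kappa\chi(\theta_j)}+\bar G[\log(1-\kappa\chi)],\\ \Phi_*&=\log\int\frac{d\mu}{1-\kappa\chi}+\int\log(1-\kappa\chi)\,d\bar\mu.\end{aligned}\tag{S8}$$
Their derivatives are related by
$$\Phi'=\Phi_*'+\big(\log(1-b/U_*)\big)'-e.\tag{S9}$$
On $\mathcal I$, the functions $U_*$, $1/U_*$ and $U_*'$ are bounded by constants.

Each of $\int f\,d\mu$ and $\int f\,d\bar\mu$ has mean $N^{-1}\sum_if(\lambda_i)$ and variance at most $2N^{-2}\sum_if(\lambda_i)^2$. If $|f|\le C\chi$, its deviation from the mean is therefore $O_P(\sqrt d/N)=o_P(\bar d)$.

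**Lemma 4.** *Fix $M$. The following hold on $\{\beta\le M\}$.*

*(a) $\theta_1=O_P(\bar d)$ and $\sup_{\mathcal I}|\Phi''|=O_P(\bar d)$.*

*(b) Let $f$ be $b$ or $e$. On any subevent where $f(1)=o_P(\bar d)$, both $f$ and $f'$ are $o_P(\bar d)$ uniformly on $\mathcal I$.*

*Proof.* We have $\Delta\le M\bar d$ and $D=O_P(\bar d)$. Lemmas 2 and 3 give
$$H=O_P(\bar d),\qquad\bar G[\chi]=\int\chi\,d\bar\mu+e(1)=O_P(\bar d).$$
The inequality $(1-\Delta)\chi(\theta_1)\le H$ bounds $\theta_1$. Each differentiation in (S8) produces a factor $\chi$, so $|\Phi''|\le C(H+\bar G[\chi])$ on $\mathcal I$. This proves (a).

For $\tau\le1$, we have $\tau U_*\le1$ and $\tau U\ge1-\Delta-|\kappa|H$. Also, $\tau e(\tau)\le\bar G[\lambda/(\lambda+\tau)]\le\bar G[\chi]/\tau$. Since $b$ and $e$ decrease, $f(\tau)=O_P(\bar d)$ for every $\tau>0$.

Both functions are log-convex. For $\tau<1$ this gives $f(\tau)\le f(\tau/2)^tf(1)^{1-t}$, with $t=(1-\tau)/(1-\tau/2)<1$. Hence $f(\tau)=o_P(\bar d)$ for every $\tau>0$. Monotonicity and the convexity bound $|f'(\tau)|\le2f(\tau/2)/\tau$ give (b). ∎

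### D.2 Proof of Theorem 4

**1 implies 2.** We have $b(1)=\Delta=o_P(\bar d)$, and $e(1)=o_P(\bar d)$ by Lemmas 2(c) and 3. By Lemma 4(b) and (S9), $\Phi'=\Phi_*'+o_P(\bar d)$ uniformly on $[1/2,2]$.

Fix $\tau$ in this interval, and let $Y_i=(1-\kappa\chi(\lambda_i))^{-1}\in[1/2,2]$. Take means and variances over a uniformly chosen index $i$. By (S8),
$$\Phi_*(\tau)-\Phi_*(1)=\log\overline Y-\overline{\log Y}+o_P(\bar d).$$
Strong concavity of the logarithm on $[1/2,2]$ gives
$$\log\overline Y-\overline{\log Y}\ge\frac{\operatorname{Var}Y}8\ge\frac{\kappa^2\operatorname{Var}\chi}{128}=\frac{\kappa^2(\gamma-\bar d)\bar d}{128}.$$
So for every $\eta\in(0,1/2)$, we have $\Phi(1\pm\eta)>\Phi(1)$ with probability tending to one. There is then a local minimizer $\hat\tau$ with $|\hat\tau-1|<\eta$. Its outputscale is $\|w\|^2U(\hat\tau)/N=U_*(\hat\tau)+o_P(1)$, and $U_*(\hat\tau)$ lies between $1$ and $1/\hat\tau$. As $\eta$ is arbitrary, statement 2 follows.

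**2 implies 3.** An interior stationary point of $\mathcal L_J$ has $s=u/N$ and $\Phi'=0$.

**3 implies 1.** Suppose that $\mathbb P(\beta\ge\eta)\ge p>0$ along a subsequence. Statement 3 and Theorem 3 give an $M$ with $\mathbb P(\beta\ge M)\le p/4+o(1)$. Eventually, then, $\mathbb P(\eta\le\beta\le M)\ge p/2$.

Regard $\beta$ as a function of a spectral measure. Let $F$ be the event that all of $\mu,\mu_{z_1},\dots,\mu_{z_n}$ give values in $[\eta,M]$, and that $g_\mu(1)\le g_{\mu_{z_i}}(1)$ for all $i$. These measures are i.i.d., so
$$\mathbb P(F)\ge p':=(p/2)^{n+1}/(n+1).$$
On $F$, Lemma 1 gives $\Phi'(1)\ge\Delta/(1+\theta_1)$. By Lemma 4(a), this is at least $\eta\bar d/2$ outside an event of vanishing probability. The same lemma gives a constant $C$ such that, on $F$, $\sup_{[1/2,2]}|\Phi''|\le C\bar d$ outside an event of probability $p'/2$.

Hence, with probability at least $p'/2-o(1)$, $\Phi'$ is positive on a fixed neighborhood of $1$. This contradicts statement 3. ∎

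### D.3 Proof of Theorem 5

**The exact objective.** Since $\gamma\to1$, Markov's inequality shows that the integrals of $\chi(1-\chi)$ under $\mu$ and $\bar\mu$ are $o_P(\bar d)$. Uniformly on $\mathcal I$,
$$\chi(1-\kappa\chi)^{-k}=\tau^k\chi+O(\chi(1-\chi))\qquad(k=1,2).\tag{S10}$$
Differentiating (S8), with $\kappa'=\tau^{-2}$, gives
$$\Phi_*'=\bar d\,(\tau^2-\tau)/\tau^2+o_P(\bar d).$$
Similarly, $U_*=1/\tau+o_P(1)$ and $U_*'=-1/\tau^2+o_P(1)$.

**The biases.** We claim that on $\{\beta\le M\}$, for each $\tau>0$,
$$e(1)=o_P(\bar d),\qquad b(\tau)=\beta\bar d/\tau^2+o_P(\bar d).\tag{S11}$$

First work on $\{\eta\le\beta\le M\}$, where $\Delta\asymp\bar d$. For every $S_0>0$, we have $\lambda^2e^{-S_0\lambda}\le C\chi(1-\chi)$. By Lemma 2(d), the event $S\ge S_0$ forces $\Delta\le C\int\chi(1-\chi)\,d\mu=o_P(\bar d)$. Therefore $S=o_P(1)$. For $J=1$ this is trivial.

Fix $L$. When $S<1/L$, all nodes other than $\theta_1$ exceed $L$, so $|\rho(\lambda)|\le|\lambda-\theta_1|$ on $[0,L]$. By Lemma 4(a),
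$$\int_{[0,L]}\rho^2d\mu\le\theta_1^2+\int_{[0,L]}\lambda^2d\mu=o_P(\bar d).$$
Since $L$ is arbitrary and $\int\rho^2d\mu=\Delta\le M\bar d$, we obtain $\int\rho^2(1+\lambda)^{-1}d\mu=o_P(\bar d)$. Lemmas 2(c) and 3 now give $e(1)=o_P(\bar d)$.

Next, $\theta_1=o_P(1)$ and $S=o_P(1)$ imply $\rho(-\tau)=\tau+o_P(1)$. By (S1),
$$b(\tau)=\frac1{\rho(-\tau)^2}\left(\Delta+(1-\tau)\int\frac{\rho^2\,d\mu}{\lambda+\tau}\right)=\frac\Delta{\tau^2}+o_P(\bar d).$$

This proves (S11) on $\{\eta\le\beta\le M\}$ for each $\eta$. It therefore holds on $\{\eta_N\le\beta\le M\}$ for some $\eta_N\to0$. On $\{\beta<\eta_N\}$, both $b(1)$ and $e(1)$ are $o_P(\bar d)$ by Lemmas 2(c) and 3, so Lemma 4(b) gives (S11) there too.

By Lemma 4(b), $e=o_P(\bar d)$ uniformly on $\mathcal I$. Since $b$ is convex, difference quotients on a fine grid show that its expansion in (S11) is uniform on $\mathcal I$ and may be differentiated. Hence
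$$\big(\log(1-b/U_*)\big)'=\beta\bar d/\tau^2+o_P(\bar d).$$
Substituting into (S9) proves (1).

**Part (a).** For $\beta\le1/4-\eta$, the polynomial $\tau^2-\tau+\beta$ crosses zero at $\tau_+=(1+\sqrt{1-4\beta})/2$, with slope at least $2\sqrt\eta$. By (1), $\Phi$ has a local minimizer $\hat\tau=\tau_++o_P(1)$. Then
$$\hat s=\|w\|^2U(\hat\tau)/N=1/\tau_++o_P(1),\qquad\hat\sigma^2=\hat s\hat\tau=1+o_P(1).$$

**Parts (b) and (c).** Fix $\delta>0$, and work on the event of Section C.3, which has probability at least $1-\delta$. If $\beta$ exceeds the constant $M$ of Theorem 3, both conclusions hold. Suppose then that $\eta\le\beta\le M$.

By (S6) and (S7), there is a constant $C_1$ such that $\Phi'(\tau)>0$ whenever $\tau\ge1$ and $h(\tau)\ge C_1\bar d$. By (S10), $h(T)/\bar d\to T$ for every fixed $T$. So eventually $\Phi'>0$ on $[T,\infty)$, with $T=C_1+1$.

Let $t=\eta/2$. By (S5), (S10) and $e(t)=o_P(\bar d)$, we have $R(t)=t\bar d\,(1+o_P(1))$. Outside an event of vanishing probability, every $\tau\le t$ therefore satisfies
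$$R(\tau)\le R(t)<\beta\bar d\le r(\tau).$$
Thus $\Phi'>0$ on $[0,t]$.

If $\beta\ge1/4+\eta$, then $\tau^2-\tau+\beta\ge\eta$, and (1) gives $\Phi'>0$ on $[t,T]$. This proves (b).

For (c), the limit in (1) is the derivative of $\tau-\log\tau-\beta/\tau$. This function tends to $-\infty$ as $\tau\to0$, uniformly over $\beta\in[\eta,M]$. For a small enough fixed $t'<t$, (1) therefore gives $\Phi(t')<\min_{[t,T]}\Phi$ outside an event of vanishing probability. Since $\Phi$ increases on $[0,t]$ and on $[T,\infty)$, its global minimum is at $0$. As $\delta$ was arbitrary, the proof is complete. ∎
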